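# The price of memory persistency for heterogeneous chains: how much extra memory makes up for checkpoints that cannot move

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard dynamic programs for activation checkpointing only explore *memory persistent* schedules, in which a checkpoint stays in place until the backward phase consumes it. Beaumont, Eyraud-Dubois, Herrmann, Joly and Shilova observed that this restriction can lose optimality when activations have different sizes. This paper determines how large the loss can be.

Let $M$ be the memory limit, let $W$ bound the size of one activation and the overhead of one operation, and let $k=M/W$. Without additional memory the loss is unbounded. For every integer $r\ge1$, we show that any schedule can be made persistent with $(3k^{1/r}+5)W$ additional memory, while executing each stage at most $r$ times as often. Conversely, any slowdown below $r$ requires additional memory of order $k^{1/r}W$. With room for $c\ge 11$ more activations, the worst-case slowdown is thus $\Theta(1+\log k/\log c)$, however long the chain is.

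## 1 Introduction

Back-propagation reads the activations of a neural network in the reverse of the order in which they are produced. When they do not all fit in memory, some are kept as checkpoints and the others are recomputed. For sequential networks, the checkpoints are usually chosen by dynamic programming [1, 7].

These dynamic programs rest on an assumption inherited from Automatic Differentiation (AD), called memory persistency: a checkpoint is never released before its own backward operation. The assumption is harmless when all activations have the same size [6]. With different sizes, it can pay to hold a small checkpoint while memory is scarce and to move it later to a larger, better placed activation. Beaumont et al. [1] give a chain on which persistency costs a factor tending to $3/2$, and then adopt persistency as a heuristic. We ask what this heuristic guarantees, and how much additional memory compensates for it.

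The main contribution of this paper is the following trade-off. An unrestricted schedule with memory $M=kW$ is compared with the best persistent schedule that is given some additional memory.

| Additional memory | Worst-case slowdown |
|---|---|
| less than $W/4$ | unbounded, already for $k=9/4$ |
| $cW$, with $c\ge 11$ | $\Theta(1+\log k/\log c)$ |
| $k^{\delta}W$, with $0<\delta<1$, $1/\delta\notin\mathbb N$, $k\to\infty$ | between $\lfloor 1/\delta\rfloor$ and $\lceil 1/\delta\rceil$ |
| $3M+5W$ | $1$ |

The model is presented in Section 3. In Section 4, we prove the upper bounds by transforming an arbitrary schedule into a persistent one. The result has the form explored by the existing dynamic programs, so the guarantee applies to them without any change. In Section 5, we build chains that give the lower bounds.

Note that the table refers to the AD model, in which the example of [1] is set. The richer model of [1] can also record the history of a stage. There the trade-off is the same, up to one additional forward pass.

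## 2 Related Work

For homogeneous chains, the binomial schedules of Griewank and Walther are optimal [5]. When only the computation times vary, an exchange argument gives persistency, and dynamic programming gives the optimum [6]. In deep learning, recomputation was popularized by the periodic strategy of Chen et al. [3]. On general graphs, Checkmate [8] uses integer programming and does not assume persistency, at a much higher solving cost.

For chains with different activation sizes, dynamic programs over persistent schedules were given by Gruslys et al. [7] and by Beaumont et al. [1]. The latter program is reused in Colossal-Auto [9] and Rockmate [11]. The closest work to ours is the counterexample of [1] and its journal version [2]. That version proves NP-hardness and gives a dynamic program based on a weaker persistency property. We do not use these results, and our upper bounds make no structural assumption on the schedule they are compared with.

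Some of our tools are classical. Comparing an algorithm with an optimum that has less memory goes back to Sleator and Tarjan [10]. Replacing a checkpoint by a later one that is no larger is the exchange argument of [6]. Geometric thresholds, and the geometric weights that defeat them, are standard in doubling and online bidding [4].

We are not aware of any earlier nontrivial guarantee for persistent schedules against unrestricted ones on heterogeneous chains, or of any lower bound that survives additional memory.

## 3 Modeling and Problem Formulation

### 3.1 Model for the Schedules

A chain has activations $a^0,\dots,a^L$ of positive sizes $w_0,\dots,w_L$. The forward operation $F^i$ reads $a^{i-1}$, writes $a^i$ and takes time $u_i\ge0$. The backward operations $B^{L+1},\dots,B^1$ are executed once each, in this order, and $B^{t+1}$ reads $a^t$. We call its execution **step $t$**. Steps thus occur in *decreasing* order of $t$.

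Initially the memory contains $a^0$, and an activation can be discarded at any time. The memory used by an operation is the total size of the activations present, input and output included, plus a nonnegative *overhead*. The overhead accounts for gradients and workspace, and may depend on the operation and on the current step. A chain is **$W$-bounded** if all sizes and overheads are at most $W$.

A schedule that executes each $F^i$ exactly $N_i$ times takes time $\sum_i u_iN_i$, plus the time of the backward operations. It is **persistent** if every $a^x$ that is in memory at a step $t\ge x$ remains there until step $x$.

### 3.2 The Price of Persistency

Let $\mathrm{OPT}(M)$ be the least time of a schedule with memory at most $M$, and let $\mathrm{P}(M)$ be the least time of a persistent one. For $k\ge1$ and $c\ge0$, define
$$\rho(k,c)=\sup\frac{\mathrm P(M+cW)}{\mathrm{OPT}(M)},$$
where the supremum is over all $W$, all $W$-bounded chains and all $M\le kW$ with $0<\mathrm{OPT}(M)<\infty$. Chains that need no recomputation show that $\rho\ge1$.

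The dynamic programs of [1, 7] consider persistent schedules in which each step $t$ is preceded by one *sweep*: a run of forward operations from the highest activation in memory up to $a^t$. Our upper bounds produce schedules of this form. Our lower bounds hold for all persistent schedules.

### 3.3 Difference with the Model with Tapes

In the full model of [1], $B^i$ also needs a tape $\bar a^i$, which contains $a^i$ and is produced by a variant $F^i_{all}$ of $F^i$. In that model we require $W$ to bound the sum of any overhead and any tape size as well.

Counting $\bar a^i$ as $a^i$ turns a schedule with tapes into one of ours. This preserves persistency and increases neither time nor memory. Conversely, each schedule built below becomes valid with tapes once $F_{all}^{t+1}$ is inserted before step $t$. This adds one forward pass $U=\sum_{i=1}^L u_i$, the loss stage being counted with the backward operations. We return to this model in Section 5.4.

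## 4 Persistent Schedules with Additional Memory

In this section, we first show that some additional memory is indispensable. We then state the main guarantee and prove it.

### 4.1 Considerations on the Need for Additional Memory

**Proposition 1.** *If $k\ge9/4$ and $c<1/4$, then $\rho(k,c)=\infty$. The ratio can be $\Omega(\sqrt L)$.*

*Proof.* Take $L=n^2+n+2$, $w_0=w_1=1$, $w_2=2$ and $w_t=3$ for $t\ge3$. Let $u_1=n$ and $u_2=1$. The first $n$ steps have overhead $4$, and the next $n^2$ steps have overhead $3$. All other times and overheads are zero. Let $W=4$ and $M=9$.

One schedule keeps $a^1$ during the first $n$ steps, then replaces it by $a^2$, and recomputes $a^1$ at the end. It takes time $3n+1$.

Consider a persistent schedule with memory below $10$. Besides $a^0$ and $a^t$, it can hold only $a^1$ at each of the first $n$ steps, and only one of $a^1,a^2$ at each of the next $n^2$ steps. If it holds $a^1$ at one of the first $n$ steps, then $a^1$ stays, and $F^2$ is executed at least $n^2$ times. Otherwise $F^1$ is executed at least $n$ times. In both cases the time is at least $n^2$. ∎

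### 4.2 Main Guarantee

**Theorem 1.** *Let $r\ge1$ be an integer and let $k\ge1$. Consider a schedule of a $W$-bounded chain that uses memory $M\le kW$ and executes each $F^i$ exactly $N_i$ times. Then some persistent schedule uses memory at most*
$$M+(3k^{1/r}+5)\,W$$
*and executes each $F^i$ at most $rN_i$ times. In particular, $\rho(k,\,3k^{1/r}+5)\le r$.*

The idea is as follows. We cannot copy a checkpoint that the given schedule will later move, because we could not get rid of it. We hold instead a *guard*: an activation of similar size and higher index, which the backward phase consumes soon enough. When the guards of that size run out, we accept a larger one. At that point the activations above the checkpoint are all larger too, so the excess sizes telescope over the checkpoints in memory.

The proof uses three tools.

**Plans.** A *plan* is a sequence of index sets $D_L,\dots,D_0$ with $0\in D_t\subseteq[0,t]$ and $D_t\setminus\{t\}\subseteq D_{t-1}$. A *window for $i$* is an interval $[y,\tau]$ with $y\ge i$ and $y\in D_\tau$.

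**Lemma 1.** *For every plan, some persistent schedule uses memory at most $\max_t\sum_{x\in D_t}w_x+3W$ and has the following property for all $i\ge1$: if $[i,L]$ is covered by $N$ windows for $i$, then $F^i$ is executed at most $N$ times.*

*Proof.* Before step $t$, sweep from the highest activation in memory to $a^t$. Keep the activations whose indices are in $D_t$, and discard the others as soon as they have been read. Discard $a^t$ after step $t$. This schedule is persistent. Beyond $D_t$, it needs room for two activations and one overhead.

Suppose that the sweep for step $t$ executes $F^i$. Then $t\ge i$, so $t$ lies in a window $[y,\tau]$ of the cover. We have $y\in D_t$, so this sweep stores $a^y$, and the sweeps for steps $t-1,\dots,y$ do not execute $F^i$. Each window therefore accounts for at most one execution. ∎

**Threads.** We now describe the given schedule. We may assume that it never computes an activation that is already in memory, since such an operation can be skipped. Each execution of $F^i$ creates a *copy* of $a^i$, whose parent is the copy of $a^{i-1}$ that it reads. Let $P_t$ be the path from $a^0$ to the copy read at step $t$. We ignore the copies that lie on no such path, and we put $I(v)=\{t: v\in P_t\}$.

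**Lemma 2.** *Each $I(v)$ is an interval.*

*Proof.* At any moment, for each pending step $t$, let $\pi_t$ be the index of the last copy of $P_t$ created so far. This copy is in memory, because it will be read later.

We claim that $t>t'$ implies $\pi_t\ge\pi_{t'}$. This holds at step $t$. If it fails at an earlier moment, consider the first operation that restores it. That operation raises $\pi_t$ by one to the unchanged value $\pi_{t'}$. It thus computes an activation that is already in memory, a contradiction.

Let $t_1>t_2>t_3$ with $t_1,t_3\in I(v)$. Just after $v$ is created, $\pi_{t_1}$ and $\pi_{t_3}$ equal the index of $v$, hence so does $\pi_{t_2}$. Only one copy with this index is in memory, so $t_2\in I(v)$. ∎

For $0\le e\le L$, **thread $e$** is the set of copies $v$ with $\min I(v)=e$. It is a nonempty final segment of $P_e$, and can be seen as one checkpoint that moves forward until it is consumed at step $e$. Let $I_e$ be the interval of its first copy.

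For $e>0$, the *parent* of thread $e$ is the thread containing the parent of that first copy, and it has a smaller number. The threads with $t\in I_e$ are those that $P_t$ meets, namely thread $t$ and its ancestors. The intervals of the children of $e$ partition $I_e\setminus\{e\}$.

For $t\in I_e$, let $d_e(t)$ be the index of the last copy of thread $e$ on $P_t$. Define
$$s_e(t)=\min\{w_x: d_e(t)\le x\le e\},$$
and let $x_e(t)$ be the largest index attaining this minimum. The functions $d_e,s_e,x_e$ are constant on the interval of each child. The first copy of that child has index $d_e+1$. By Lemma 2, $d_e$ never decreases as the steps go by, so neither do $s_e$ and $x_e$. At the end, $d_e(e)=x_e(e)=e$.

At a step $t\in I_e$, the last created copy of $P_e$ is in memory. Its index is at least $d_e(t)$, so it belongs to thread $e$. Different threads give different copies, and therefore
$$\sum_{e:\ t\in I_e}s_e(t)\le M. \tag{1}$$

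**Classes and records.** Fix $\lambda\ge1$. The *class* $\mathrm{cl}(w)$ of a size $w$ is the least number of the form $W(1+1/\lambda)^{-j}$, with $j\ge 0$ an integer, that is at least $w$. We write $A_e(t)=\mathrm{cl}(s_e(t))$.

An index $x\le t$ is a *record at step $t$* if $\mathrm{cl}(w_y)>\mathrm{cl}(w_x)$ for all $x<y\le t$. A record remains one until its own step. The records at a given step have distinct classes, so their total size is at most $(\lambda+1)W$.

### 4.3 Proof of Theorem 1 for $r=1$

Take $\lambda=1$. For $\tau\in I_e$, let $z_e(\tau)$ be the largest $z\le e$ with $w_z\le A_e(\tau)$. Then $z_e(\tau)\ge x_e(\tau)\ge d_e(\tau)$. Put $z_e(\tau)$ in the plan from step $\tau$ until its own step.

Consider $D_t$. An index contributed by a thread $e>t$ is a record at step $t$, and the records have total size at most $2W$. A thread with $t\in I_e$ has contributed at most one index for each class up to $A_e(t)$, of total size at most $2A_e(t)\le4s_e(t)$. By (1) and Lemma 1, the memory is at most $4M+5W\le M+(3k+5)W$.

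Let $v$ be a copy of $a^i$, with $I(v)=[e,b]$. Then $d_e(b)\ge i$, so $[z_e(b),b]$ is a window for $i$ that contains $I(v)$. The intervals of the at most $N_i$ copies of $a^i$ cover $[i,L]$, and Lemma 1 concludes. ∎

### 4.4 Proof of Theorem 1 for $r\ge2$

Take $\lambda=k^{1/r}$.

**The plan.** We define the status of the threads from the root downwards. Thread $e$ is *idle* at step $t\in I_e$ if it has an active strict ancestor $e'$ with
$$A_{e'}(t)=A_e(t)\quad\text{and}\quad e'\ge x_e(t).$$
Otherwise it is *active*. During $I_e$, the classes of the strict ancestors of $e$ are constant, and by induction so are their statuses. Hence the status of $e$ is constant on the interval of each of its children. Moreover, an active thread stays active as long as its class does not change.

The *base* $\beta$ of an active thread $e$ is the value of $s_e$ at the first step where it was active with its current class $A$. Its *thresholds* are
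$$\theta_j=\min\{A,\ \beta(1+\lambda^j/k)\},\qquad 1\le j\le r-1 .$$
They satisfy $\beta\le\theta_1\le\dots\le\theta_{r-1}=A$, because $\lambda^{r-1}/k=1/\lambda$. The *floor* of thread $e$ is $f_e(t)=\min\{w_y: e\le y\le t\}$. It never decreases as the steps go by.

> **Algorithm 1.** For $t=L,\dots,0$:
>
> 1. Consider each thread $e$ with $t\in I_e$ that is active, has no guard, and satisfies $f_e(t)\le A_e(t)$. Take the least $j$ with $f_e(t)\le\theta_j$, and then the least $y\in[e,t]$ with $w_y\le\theta_j$. This $y$ is the *guard* of $e$ during steps $t,\dots,y$, and $j$ is its *rank*.
> 2. Let $D_t$ consist of $0$, the records at step $t$, and the current guards.

This is a plan. Once a guard has been consumed, the floor exceeds its threshold. The guards that a thread chooses within one class therefore have strictly increasing ranks.

**Memory.** Fix $t$, and let $y$ be the current guard of a thread $e$. There are three cases.

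- The guard was chosen in a class below $A_e(t)$. Then $w_y<s_e(t)$.
- It was chosen in the current class, with rank $1$. Then $w_y\le(1+\lambda/k)s_e(t)$.
- It was chosen in the current class, with rank $j>1$. Then $\theta_{j-1}<f_e(t)\le w_y\le A_e(t)$, so $\theta_{j-1}=\beta_e(1+\lambda^{j-1}/k)$, where $\beta_e$ is the current base. Hence
$$w_y\le\beta_e+\lambda(\theta_{j-1}-\beta_e)\le s_e(t)+\lambda\,(f_e(t)-\beta_e).$$

We claim that the real intervals $(\beta_e,f_e(t)]$ arising in the third case are disjoint. Each lies within one class, so it suffices to consider two such threads of the same class, with $e'$ a strict ancestor of $e$. Thread $e'$ is active with this class throughout $I_e$. Thread $e$ was active when $\beta_e$ was set, so $x_e>e'$ at that step. Thus $\beta_e$ is the size of an activation with index in $(e',e]\subseteq[e',t]$, and $f_{e'}(t)\le\beta_e$. This proves the claim.

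The lengths of these intervals add up to at most $W$. By (1), the guards have total size at most $(1+\lambda/k)M+\lambda W\le M+2\lambda W$. Adding $a^0$, the records and the $3W$ of Lemma 1 gives $M+(3\lambda+5)W$.

**Number of executions.** Fix $i\ge1$. For $e\ge i$, let $A_e^*$ be the least class among $w_i,\dots,w_e$. Say that $e$ is *ready* at step $t$ if it is active and $A_e(t)\ge A^*_e$. Say that $e$ is *exposed* if no strict ancestor $e'\ge i$ is ready during $I_e$. An exposed thread has two properties.

(a) *If $x_e(t)\ge i$, then $e$ is ready at step $t$.* Clearly $A_e(t)\ge A_e^*$. If $e$ were idle because of $e'$, we would have $e'\ge x_e(t)\ge i$ and $A^*_{e'}\le A_e(t)=A_{e'}(t)$. Then $e'$ would be ready, which is excluded.

(b) *Once ready, $e$ stays ready.* While its class equals $A_e^*$, it stays active. When its class exceeds $A^*_e$, we have $d_e(t)>i$, and (a) applies.

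Hence $I_e$ consists, in order of execution, of the intervals $J_1,\dots,J_q$ of $q\ge0$ children during which $e$ is not ready, followed by an interval $K=[e,b]$ during which it is ready. These $q$ children are exactly the exposed children of $e$. By (a), $d_e<i$ on each $J_p$, so each of them contains a copy of $a^i$.

The threads $e\ge i$ whose parent is less than $i$ are exposed and contain a copy of $a^i$. Their intervals partition $[i,L]$. Every other exposed thread is a child of an exposed thread, so there are at most $N_i$ exposed threads. By Lemma 1, it remains to prove the following claim.

*Claim. If $e$ is exposed and its subtree contains $n(e)$ exposed threads, then $I_e$ is covered by $r\,n(e)$ windows for $i$.*

We argue by induction on the subtree, and begin with $K$. Let $z$ be the largest index in $[i,e]$ of class $A_e^*$. Let $t^*$ be the largest element of $K$ such that $w_y>A_e^*$ for all $y\in(e,t^*]$. Then $z$ is a record at step $t^*$, so one window covers $[e,t^*]$.

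At each step $t\in(t^*,b]$, thread $e$ is active and $f_e(t)\le A^*_e\le A_e(t)$, so it has a guard. The lifetime of any guard of $e$ is a window for $i$. Consider the guards chosen during these steps. Each one except the last has a threshold below $A_e^*$, since the floor is still at most $A^*_e$ after it is consumed. It was therefore chosen in class $A^*_e$, with rank at most $r-2$. Ranks increase, so at most $r-1$ guards are chosen.

Thus $r$ windows cover $K$, except for the lifetime of a guard that may have been chosen before $K$. If no such guard survives into $K$, we apply the induction hypothesis to $J_1,\dots,J_q$ and are done.

Otherwise $q\ge1$, and $e$ has a guard at the last step of $J_q$. Its status and class are constant on $J_q$, and its floor does not decrease. If it were left without a guard at some step of $J_q$, it would remain so for the rest of $J_q$. It therefore has a guard throughout $J_q$. At most one of these guards was chosen before $J_q$, and the others have distinct ranks. Their at most $r$ lifetimes cover both $J_q$ and the missing part of $K$. We apply the induction hypothesis to $J_1,\dots,J_{q-1}$ only, and the total is again at most $r\,n(e)$. ∎

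**Remark.** The same proof works with $\mathrm{cl}(w)=w$, $r=2$ and $\theta_1=A$. A guard is then never larger than $s_e(t)$. A slowdown of $2$ thus needs at most $\Sigma+4W$ additional memory, where $\Sigma$ is the sum of the *distinct* activation sizes. This is useful for networks with few tensor shapes.

## 5 Tightness of the Guarantee

**Theorem 2.** *Let $0<\varepsilon<1/9$, let $c\ge0$, and let $r\ge1$ be an integer. If $k\ge\big(24(c+4)/\varepsilon^2\big)^r$, then $\rho(k,c)\ge(1-9\varepsilon)\,r$.*

The chain consists of nested *rounds*. In each round, an unrestricted schedule moves one checkpoint through $r$ slightly increasing sizes. At each increase, a persistent schedule must recompute, or hold the larger size too early, or hold two checkpoints. The last two options waste little memory on average in one round, but the waste accumulates over $\Theta(k)$ nested rounds.

### 5.1 Construction of the Chain

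All overheads and backward times are zero. Set
$$W=3,\quad M=3k,\quad m_0=M-9,\quad \Lambda=\frac{24(c+4)}{\varepsilon^2},\quad \mu=\frac{\varepsilon r m_0}{3c+12}=\frac{8rm_0}{\varepsilon\Lambda}.$$
Then $m_0\ge k\ge\Lambda^r$. Let $p_1,\dots,p_r$ be proportional to $\Lambda^{-1},\dots,\Lambda^{-r}$, with sum $1$. Let $g_1=0$ and $g_{j+1}=g_j+4/(\mu p_j)$. We have $p_r\ge\Lambda^{1-r}/2$, and summing a geometric series gives $g_j\le8/(\mu\Lambda p_j)$. Therefore
$$\mu p_j\ge1,\qquad g_j<1,\qquad \sum_{j=1}^r p_jg_j\le\varepsilon/m_0. \tag{2}$$

We emit the positions of the chain in decreasing order of index, which is the order of the steps. Position $i$ has a size $w_i$ and a cost $u_i$. The following procedure takes $0\le m\le m_0$, $0<h\le1$ and a weight $\omega>0$.

> **Algorithm 2: Block$(m,h,\omega)$.**
>
> If $m<3$, emit one position of size $3-h$ and cost $0$. Such a block is a *leaf*.
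>
> Otherwise, put $h_j=h(1-g_j)$ and $f_j=3-h_j$. Let $n=\lceil(\ell+r)/\varepsilon\rceil$, where $\ell$ is the number of positions emitted so far in the whole chain. Emit $n$ *rounds*, and then a *gate* of size $3-h$ and cost $\omega/n$. Each round is emitted as follows.
>
> 1. For $j=1,\dots,r$, let $\ell_j$ be the number of positions emitted so far, and let $S_j=\lceil(3\mu+2)\,r(\ell_j+r)/\varepsilon\rceil$. Emit *zone $j$*, which consists of $S_j$ calls to Block$\big(m-f_j,\ h_j,\ \omega p_j/(nS_j)\big)$.
> 2. Emit positions $x_r,\dots,x_1$, where $x_j$ has size $f_j$ and cost $(3\mu+2)\,\omega/(nS_j)$.

The quantities $\ell_j$, $S_j$ and $x_j$ depend on the round. By increasing index, a round reads
$$x_1,\ \dots,\ x_r,\ \text{zone } r,\ \dots,\ \text{zone }1 .$$
The chain is Block$(m_0,1,1)$, after which we emit $a^0$ with size $2$.

All sizes in a block lie in $[3-h,3)\subseteq[2,3)$, and $f_1<\dots<f_r$. Hence, in each round,
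$$\text{the positions } x_j,\dots,x_r \text{ and those of zones } j,\dots,r \text{ have size at least } f_j. \tag{3}$$

The weights of the sub-blocks of a block add up to its own weight. Each level of nesting decreases $m$ by at least $2$. The non-leaf blocks therefore have total weight at most $m_0/2$.

### 5.2 A Non-Persistent Schedule

**Lemma 3.** $\mathrm{OPT}(M)\le(1+2\varepsilon)\,m_0/2$.

*Proof.* At step $t$, hold $a^0$, $a^t$ and, for each round containing $t$:

- its position $x_j$, if $t$ is in zone $j$;
- the position $x_1$ of the next round of the same block, if there is one and $t\in\{x_1,\dots,x_{r-1}\}$.

Precede each step by one sweep from the highest activation in memory. Every newly required activation lies on this sweep. In particular, the first sweep of zone $j+1$ starts from $x_j$ and replaces it by $x_{j+1}$.

A block that holds $x_j$ passes the parameter $m-f_j\ge0$ to its sub-blocks. The activations held for rounds thus total at most $m_0$. With $a^0$ and the two activations of a sweep, the memory is at most $M$.

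Consider a non-leaf block. Its gate is computed at most $\ell$ times for the steps that precede the block. It is then computed for the first step of the block, for the step following each $x_r$, and for $r-1$ further steps at the end. This costs at most $(\ell+n+r)\,\omega/n\le(1+\varepsilon)\omega$.

A position $x_j$ is computed at most $\ell_j$ times before zone $j$, at most once when that zone begins, and at most $r-1$ times after step $x_r$. By the choice of $S_j$, this costs at most $\varepsilon\omega/(nr)$. There are $nr$ such positions, and summing over the non-leaf blocks proves the lemma. ∎

### 5.3 Cost of the Persistent Schedules

Fix a persistent schedule. For a block $Q$, let $T(Q)$ be the total time spent computing the positions of $Q$, and let $t(Q)$ be its highest index, that is, its first step. Put $\alpha=r(1-\varepsilon)/(2+\varepsilon)$.

**Lemma 4.** *Let $Q$ be a block with parameters $(m,h,\omega)$. Suppose that at each step of $Q$, the activations of $Q$ that are in memory have total size at most $m'$. Then*
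$$T(Q)/\omega\ \ge\ \alpha(mh-3)-\mu(m'-m+3).$$

*Proof.* We use induction on the nesting. For a leaf, the right-hand side is negative.

Otherwise, let $Q'$ be a sub-block in zone $j$ of some round of $Q$. Consider the activations of $Q$ that lie below $Q'$ and are in memory at step $t(Q')$. Let $\mathrm{load}(Q')$ be their total size. By persistency they stay during all the steps of $Q'$, so the induction hypothesis applies to $Q'$ with $m'-\mathrm{load}(Q')$.

Call $Q'$ *covered* if one of these activations has index at least $x_j$. If $Q'$ is not covered, then $x_j$ must be computed between step $t(Q')$ and the first step after $Q'$. These periods are disjoint for different sub-blocks. Define
$$\mathrm{score}(Q')=\mu p_j\big(\mathrm{load}(Q')-f_j\big)+(3\mu+2)\cdot\mathbf 1[Q'\text{ is not covered}].$$
The score of a covered sub-block is nonnegative by (3), and that of an uncovered one is at least $2$.

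In each of the $nr$ zones, select a sub-block of least score, and let $Z$ be the sum of the selected scores. Let $G$ be the number of computations of the gate of $Q$. We add the cost of the gate, the cost of the computations of the $x_j$ identified above, and the inductive bounds. Since the average score in a zone is at least the selected one, we obtain
$$\frac{T(Q)}{\omega}\ \ge\ \frac{G+Z}{n}+\alpha\Big(\sum_jp_j(m-f_j)h_j-3\Big)-\mu(m'-m+3). \tag{4}$$

Let $\gamma=\min(1,2h)$, and let $Q',Q''$ be two consecutive selected sub-blocks, in order of execution. We claim that either the gate is computed between steps $t(Q')$ and $t(Q'')$, or
$$\mathrm{score}(Q')+\mathrm{score}(Q'')\ge2\gamma .$$
This is clear if one of them is uncovered. Suppose that both are covered and that the gate is not computed. Then at step $t(Q')$ the memory contains an activation $a^z$ of $Q$ with $z\le t(Q'')$. It counts in $\mathrm{load}(Q')$, and it is still present at step $t(Q'')$. There are three cases.

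- The sub-blocks are in zones $j$ and $j+1$ of one round, and $z\ge x_{j+1}$. By (3), $w_z\ge f_{j+1}$. Hence $\mathrm{score}(Q')\ge\mu p_j(f_{j+1}-f_j)=4h$.
- They are in zones $j$ and $j+1$ of one round, and $z<x_{j+1}$. Then $\mathrm{load}(Q'')$ counts both $a^z$ and an activation covering $Q''$. Hence $\mathrm{score}(Q'')\ge2\mu p_{j+1}\ge2$.
- $Q'$ is in zone $r$, and $Q''$ is in the next round. Then $z$ lies below the round of $Q'$, so $\mathrm{load}(Q')$ counts both $a^z$ and an activation covering $Q'$. Hence $\mathrm{score}(Q')\ge2\mu p_r\ge2$.

This proves the claim. There are $nr-1$ consecutive pairs, and each score occurs in at most two of them. Therefore
$$\frac{G+Z}{n}\ge\frac{nr-1}{n}\,\gamma\ge r(1-\varepsilon)\gamma=\alpha(2+\varepsilon)\gamma .$$

On the other hand, $f_jh_j=(3-h_j)h_j\le\min(2,3h)\le2\gamma$. With (2) and $h\le\gamma$, this gives
$$\sum_jp_j(m-f_j)h_j\ \ge\ mh-mh\sum_jp_jg_j-2\gamma\ \ge\ mh-(2+\varepsilon)\gamma .$$
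Substituting both estimates in (4) proves the lemma. ∎

*Proof of Theorem 2.* Apply Lemma 4 to the outermost block, with $m'=M+cW=m_0+9+3c$. Since $m_0\ge3/\varepsilon$,
$$\mathrm P(M+cW)\ \ge\ \alpha(m_0-3)-\varepsilon rm_0\ \ge\ \frac{rm_0}{2}\left(\frac{(1-\varepsilon)^2}{1+\varepsilon/2}-2\varepsilon\right)\ \ge\ (1-5\varepsilon)\frac{rm_0}{2}.$$
Dividing by the bound of Lemma 3 gives a ratio of at least $(1-7\varepsilon)r$. ∎

### 5.4 Resulting Trade-off

**Corollary 1.**

1. *Uniformly for $k\ge1$ and $c\ge11$, we have $\rho(k,c)=\Theta(1+\log k/\log c)$.*
2. *If $c\to\infty$ and $\log k/\log c\to\infty$, then $\rho(k,c)=(1+o(1))\log k/\log c$.*
3. *If $0<\delta<1$ and $1/\delta$ is not an integer, then $\lfloor1/\delta\rfloor-o(1)\le\rho(k,k^\delta)\le\lceil1/\delta\rceil$ as $k\to\infty$.*

*Proof.* For $k>1$ and $c\ge11$, Theorems 1 and 2 give
$$(1-9\varepsilon)\left\lfloor\frac{\log k}{\log\big(24(c+4)/\varepsilon^2\big)}\right\rfloor\ \le\ \rho(k,c)\ \le\ \left\lceil\frac{\log k}{\log\big((c-5)/3\big)}\right\rceil .$$
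For the first statement, fix $\varepsilon$ and use $\rho\ge1$; the case $k=1$ is Theorem 1 with $r=1$. For the other two, take the limit with $\varepsilon$ fixed, and then let $\varepsilon$ tend to $0$. ∎

**Corollary 2.** *In the model with tapes, for $k\ge1$, $M\le kW$ and every integer $r\ge1$,*
$$\mathrm P\big(M+(3k^{1/r}+5)W\big)\le r\cdot\mathrm{OPT}(M)+U,$$
*and Theorem 2 holds unchanged.*

*Proof.* The upper bound follows from the two conversions of Section 3.3. The tape needed at each step fits within the $3W$ of Lemma 1.

For the lower bound, give each tape the size of its activation, and give the loss a tape of size $0$. The bound on persistent schedules carries over by Section 3.3. The schedule of Lemma 3 still fits in memory $M$, and its time increases by $U$. The gate and the positions $x_j$ of a block have total cost at most $2\varepsilon\omega$, so $U\le\varepsilon m_0$. The ratio is at least $r(1-5\varepsilon)/(1+4\varepsilon)\ge(1-9\varepsilon)r$. ∎

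## 6 Conclusion

This paper quantifies the loss caused by memory persistency on heterogeneous chains. At equal memory the loss is unbounded. Room for a constant number of additional activations brings it down to $\Theta(\log(M/W))$, additional memory $O(\sqrt{MW})$ brings it down to $2$, and a total memory of $4M+5W$ removes it. These guarantees apply to the dynamic programs already in use, up to one forward pass when tapes are modeled.

Several questions remain open. For additional memory $k^\delta W$, our two bounds differ by one. In particular, we do not know whether additional memory $o(M)$ can give a slowdown tending to $1$. The value of $c$ at which $\rho(k,c)$ becomes finite for all $k$ lies between $1/4$ and $8$. Finally, the chains of Section 5 are extremely long compared with $k$, so better guarantees may hold for chains of moderate length.
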